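# A Sharp Noise Threshold for Capturing Curves and Manifolds from Inexact Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sleeve function depends only on the distance to a low-dimensional set. Beinert has shown how to trace this set by projections if it is a $\rho$-separated curve. His guarantee for inexact projections needs a projection error $\varepsilon<10^{-4}\rho$ and gives an accuracy no better than $135\varepsilon$. We show that the true limit on $\varepsilon$ is $\rho/3$. For $\varepsilon<\rho/3$ and suitable starting points, a curve of length $\ell$ is recovered with any Hausdorff error $E\in(\varepsilon,\varepsilon+\rho]$ from $O\big((\ell+\rho)/\sqrt{\rho(E-\varepsilon)}\big)$ inexact projections, where the constant depends only on $\varepsilon/\rho$. No error below $\varepsilon$ is attainable, and for queries in a fixed ball the order is optimal in high dimensions. For $\varepsilon>\rho/3$, every randomized method with queries in a fixed ball needs exponentially many of them in the dimension to reach the error $3\rho/4$, even if it knows a piece of the curve exactly. The threshold is the same for closed smooth manifolds of every dimension and bounded geodesic diameter if one point and its tangent space are given.

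**Keywords.** Sleeve functions, inexact projections, positive reach, curse of dimensionality.

**AMS subject classification.** 41A63, 53A04, 65D15, 65Y20.

## 1 Introduction

Uniform approximation in many variables is intractable even for very smooth functions [12], so positive results in high dimensions rest on structural assumptions. Generalizing ridge functions, Keiper [9] has proposed the *sleeve functions*
$$f(x)=g\big(\operatorname{dist}(x,K)^2\big),$$
where $K\subset\mathbb R^d$ is low-dimensional. If the profile $g$ is known and has a positive derivative, then $f(x)$ and $\nabla f(x)$ determine the projection of $x$ onto $K$ wherever it is unique. In turn, a set within Hausdorff distance $E$ of $K$ determines $f$ up to $M_1E$, where $M_1$ is the Lipschitz constant of $t\mapsto g(t^2)$. The high-dimensional part of the task is therefore to recover $K$ from projections.

Beinert [3] solves this task for $\rho$-separated arcs. His method extends the last secant and projects the new point back onto the curve. Since the profile and the gradient are themselves approximated, he also studies projections with error at most $\varepsilon$. Given two starting points, his step length $\eta$ in [3, Thm 5.8] has to satisfy
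$$4324\,\rho\varepsilon\le\eta^2\le\min\{\tfrac25\rho^2,\ 32\rho(E-\varepsilon)\}.$$
This forces $\varepsilon<10^{-4}\rho$ and $E>135\varepsilon$. He also proposes extending the method to manifolds.

The closest further work is that of Aamari & Knop [1]. They explore a closed manifold with a dimension-independent number of calls to two approximate routines, one for projections and one for tangent spaces. Their guarantees hold up to constant factors, and their lower bounds concern statistical queries. Sharp constants are known for the different task of inferring the homotopy type from a *given* noisy sample by a union of balls, see Niyogi, Smale & Weinberger [11] and Attali et al. [2]. The exploration of finite sets by nearest-neighbour queries has been studied by Har-Peled et al. [8] and by Black & So [4], who list inexact oracles among their open questions.

**Our Contribution.** We determine how large the projection error may be for any method that relies on inexact projections alone.

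- For $\varepsilon<\rho/3$, we recover the arc with any error $E>\varepsilon$ from a dimension-independent number of queries (Theorem 5.5). The starting points of [3] suffice.
- For $\varepsilon>\rho/3$ and queries in a fixed ball, the error $3\rho/4$ requires exponentially many queries in $d$. For $\varepsilon>0.351\rho$, this holds even for errors proportional to the length of the curve (Theorem 7.3).
- The threshold $\rho/3$ also holds for closed manifolds of every dimension and bounded geodesic diameter, starting from one exact point and its tangent space (Theorems 6.3 and 7.4).
- For arcs, the error cannot be less than $\varepsilon$. For queries in a fixed ball and large $d$, our number of queries has the optimal order in the length and in $E-\varepsilon$ (Theorem 7.5).

The constant has a simple origin. A curve that has run for a while within distance $\varepsilon$ of a line can reach an angle $\varphi$ to it with $\rho(1-\cos\varphi)=2\varepsilon$. The normal plane then meets the line at distance up to $\varepsilon/\cos\varphi=\varepsilon\rho/(\rho-2\varepsilon)$ from the curve point. This is less than $\rho$ exactly if $\varepsilon<\rho/3$.

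Our algorithms are designed to reach the threshold. Their constants are far too large for practical use.

**Roadmap.** Section 2 fixes the model, and Section 3 collects consequences of well-separation. Section 4 compares inexact secants with tangents. We reconstruct arcs in Section 5 and manifolds in Section 6. The lower bounds are proved in Section 7.

## 2 Preliminaries

An *arc* is an injective $C^2$-curve $\gamma\colon[0,\ell]\to\mathbb R^d$, parameterized by arclength and identified with its image. A *closed manifold* is a compact, connected $C^\infty$-submanifold without boundary. Let $K$ be one of these. The normal cone $N(p)$ at $p\in K$ is the orthogonal complement of the tangent space. At the end points of an arc, it is instead the half-space $\{v:\langle v,\dot\gamma(0)\rangle\le0\}$ or $\{v:\langle v,\dot\gamma(\ell)\rangle\ge0\}$.

We write $\operatorname{proj}_K(x)$ for the set of nearest points and $B_R$ for the closed ball of radius $R$ around the origin. For an affine subspace $V$, the orthogonal projection onto its direction space is $\Pi_V$.

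**Definition 2.1 (Well-Separation, [3]).** The set $K$ is *$\rho$-separated* if, for all $p\in K$ and all unit vectors $v\in N(p)$, it misses the open ball of radius $\rho$ around $p+\rho v$.

In the language of Federer [7], the reach of $K$ is at least $\rho$.

**Definition 2.2 (Inexact Projection).** An *$\varepsilon$-oracle* for $K$ is a map $A\colon\mathbb R^d\to\mathbb R^d$ such that every $A(x)$ lies within distance $\varepsilon$ of a point of $\operatorname{proj}_K(x)$.

A *method* knows $\rho$, $\varepsilon$, $E$, and some starting data. It queries $A$ adaptively and returns a compact set. It *recovers* a class with error $E$ if, for every $K$ in the class and every $\varepsilon$-oracle, the output is within Hausdorff distance $E$ of $K$. Randomized methods have to succeed with probability at least $2/3$.

**Definition 2.3 (Starting Chain).** Three points $P_0,P_1,P_2$ within distance $\varepsilon$ of $\gamma$ form a *starting chain* if
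$$\|P_0-P_1\|\le\tfrac43\rho,\qquad\|P_1-P_2\|\le\tfrac43\rho,\qquad\|P_0-P_2\|>2\sqrt{\varepsilon(\rho+\varepsilon)}.$$

We allow $P_1=P_2$. The two points assumed in [3, Thm 5.8] have a distance between $4.9\sqrt{\rho\varepsilon}$ and $\rho$, so they form a starting chain. Remark 7.6 shows that a single starting point is not enough.

By scaling, **we take $\rho=1$ in all lemmas, algorithms, and proofs.**

## 3 Consequences of Well-Separation

The facts in this section are essentially known [7, 10]. We include short proofs. Well-separation is equivalent to
$$2\langle v,q-p\rangle\le\|v\|\,\|q-p\|^2\qquad(p,q\in K,\ v\in N(p)).\tag{1}$$
A Taylor expansion gives $\|\ddot\gamma\|\le1$ for a separated arc and for every unit-speed geodesic of a separated manifold. Hence the angle between $\dot\gamma(t)$ and a fixed vector is 1-Lipschitz in $t$.

**Lemma 3.1 (Stability).** *Let $K$ be 1-separated, $p\in K$, and $v\in N(p)$ with $\|v\|\le r<1$. For all $x\in\mathbb R^d$ and $q\in\operatorname{proj}_K(x)$,*
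$$\|q-p\|\le\frac{2}{1-r}\,\|x-(p+v)\|.$$

*Proof.* From $\|x-q\|\le\|x-p\|$ and (1), we get
$$\|q-p\|^2\le2\langle x-p,q-p\rangle\le r\|q-p\|^2+2\|x-p-v\|\,\|q-p\|.\qquad\square$$

Every nearest point $p$ of $x$ satisfies $x-p\in N(p)$. The projection is therefore single-valued and continuous where $\operatorname{dist}(x,K)<1$. For an arc, we denote it there by $\gamma(\tau(x))$.

**Lemma 3.2 (Chords).** *Let $\gamma$ be a unit-speed curve with $\|\ddot\gamma\|\le1$.*

1. *If $|s-t|\le\pi$, then $\|\gamma(s)-\gamma(t)\|\ge2\sin(|s-t|/2)$.*
2. *If $\gamma$ is a 1-separated arc, the preimage of a closed ball of radius less than 1 is an interval.*
3. *The curve is a 1-separated arc if and only if $\|\gamma(s)-\gamma(t)\|\ge2$ whenever $|s-t|\ge\pi$.*

*Proof.* For the first claim, integrate the inner product of $\dot\gamma$ with the tangent at $(s+t)/2$.

For $r\le1$, every component of $\{t:\|\gamma(t)-x\|<r\}$ contains a local minimizer $t$ of the distance to $x$. There $x-\gamma(t)\in N(\gamma(t))$, so $\gamma(t)$ is the unique nearest point by Lemma 3.1. Thus there is at most one component. Nested intersections give the second claim.

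For any $x$, the function $w=\frac12(\|\gamma-x\|^2-1)$ satisfies $\ddot w\ge1-\|\gamma-x\|\ge-w$. Variation of constants yields
$$w(t+\sigma)\ge w(t)\cos\sigma+\dot w(t)\sin\sigma\qquad(|\sigma|\le\pi).\tag{2}$$
Assume the chord condition in the third claim. Together with the first claim, it makes $\gamma$ injective. Let $x=\gamma(t)+v$ with a unit vector $v\in N(\gamma(t))$. By (2), we have $w(s)\ge0$ for $|s-t|\le\pi$. All other points have distance at least 2 from $\gamma(t)$, so they also miss the open unit ball around $x$.

Conversely, let $\gamma$ be separated, $s<t$, and $\|\gamma(s)-\gamma(t)\|<2$. With $x$ the midpoint of the chord, the second claim gives $w<0$ on $[s,t]$. If $t\ge s+\pi$, this contradicts $w(s+\pi)\ge-w(s)$. $\square$

Both lemmas hold, with the same proofs, for $C^1$-curves that are piecewise $C^2$. The chord condition is also sufficient for closed curves if $|s-t|$ denotes the distance along the curve.

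## 4 Inexact Secants and Tangents

For errors comparable to $\rho$, a secant is no longer close to the tangent. We show that their angle can still be kept at or below
$$\theta:=\arccos\tfrac13=1.2309\ldots$$

**Lemma 4.1 (Secant Angle).** *Let $\gamma\colon[0,\theta]\to\mathbb R^d$ have unit speed and $\|\ddot\gamma\|\le1$. If $\gamma(0)$ and $\gamma(\theta)$ have distance less than $1/3$ from an affine subspace $V$, then $\|\Pi_V\dot\gamma(0)\|>1/3$.*

*Proof.* Otherwise some unit vector $n\perp V$ forms an angle of at most $\pi/2-\theta$ with $\dot\gamma(0)$. Then
$$\langle n,\gamma(\theta)-\gamma(0)\rangle\ge\int_0^\theta\sin(\theta-t)\,dt=\tfrac23,$$
which contradicts the assumption. $\square$

Until a piece of length $\theta$ has been found, we use the secant of the starting chain.

**Lemma 4.2 (Starting Angle).** *Let $\gamma$ be a 1-separated arc, and let $t_0\le t_1\le t\le t_0+\theta$ be parameters. Let $P$ and $P'$ lie within distance $\varepsilon$ of $\gamma(t_0)$ and $\gamma(t_1)$, respectively. If $h:=\|P'-P\|>2\sqrt{\varepsilon(1+\varepsilon)}$, then $e:=(P'-P)/h$ satisfies $\langle e,\dot\gamma(t)\rangle\ge1/3$.*

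*Proof.* Otherwise, for $s\in[t_0,t_1]$, the angle between $e$ and $\dot\gamma(s)$ is at least $\theta-(t-s)\ge s-t_0$. Put $\sigma=t_1-t_0$ and $c=\gamma(t_1)-\gamma(t_0)$. Then $\langle c,e\rangle\le\sin\sigma$, and $\|c\|^2\ge2-2\cos\sigma$ by Lemma 3.2. Hence
$$4\varepsilon^2\ge\|he-c\|^2\ge h^2+2-2(h\sin\sigma+\cos\sigma)\ge\big(\sqrt{h^2+1}-1\big)^2.$$
This means $h^2\le4\varepsilon(1+\varepsilon)$, a contradiction. $\square$

An angle bound provides a query point in a prescribed normal space.

**Lemma 4.3 (Normal Point).** *Let $p\in K$, let $V$ be an affine subspace, and put $z=p-\operatorname{proj}_V(p)$. Suppose that $0<c\le1$ and*
$$c\,|\langle z,T\rangle|\le\sqrt{1-c^2}\,\|z\|\,\|\Pi_VT\|$$
*for all tangent vectors $T$ at $p$. Then there is an $x\in V$ such that $x-p$ is orthogonal to the tangent space and $\|x-p\|\le\|z\|/c$. The hypothesis holds if $\|\Pi_VT\|\ge c$ for all unit tangents.*

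*Proof.* The functional $\Pi_VT\mapsto\langle z,T\rangle$ is well defined. It is represented by a vector $w$ parallel to $V$ with $\|w\|\le\|z\|\sqrt{1-c^2}/c$. Take $x=p-z+w$ and use $w\perp z$. The last claim follows from $\langle z,T\rangle=\langle z,T-\Pi_VT\rangle$. $\square$

## 5 Reconstruction of Arcs Below the Threshold

In this section, $\gamma$ is a 1-separated arc and $\varepsilon=\frac13-5\delta$ with $0<\delta\le\frac1{15}$. A finite set $Y$ *covers* the parameter $t$ if
$$\operatorname{dist}(\gamma(t),Y)\le\varepsilon+2\delta.$$
Note that $\varepsilon+2\delta<1/3$. The answers do not tell us which secant and which step size make progress. We therefore try all points in
$$\mathcal P(Y)=\Big\{y+j\delta^2\tfrac{y''-y'}{\|y''-y'\|}:\ y,y',y''\in Y,\ y'\ne y'',\ j\in\mathbb Z,\ |j|\delta^2\le\tfrac32\Big\}.$$

**Lemma 5.1 (Step Guarantee).** *Let $Y$ contain a starting chain with $\tau(P_0)\le\tau(P_2)\le b\le\ell$, and let $Y$ cover $[\tau(P_0),b]$. Put $b'=\min\{b+\delta,\ell\}$. Then there is an $x\in\mathcal P(Y)$ such that $A(x)$ covers $[b,b']$. If $b'=\ell$, we can also ensure $\|A(x)-\gamma(\ell)\|\le\varepsilon$.*

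*Proof.* Two points of $Y$ span a unit direction $e$ with $|\langle e,\dot\gamma(b)\rangle|\ge1/3$. If $b\le\tau(P_0)+\theta$, this is Lemma 4.2. Otherwise, apply Lemma 4.1 to $s\mapsto\gamma(b-s)$ and to the affine hull of points covering $b$ and $b-\theta$. The lemma also shows that these two points differ.

Let $y\in Y$ cover $b$. Then
$$\|\gamma(b')-y\|\le\tfrac13-2\delta\qquad\text{and}\qquad|\langle e,\dot\gamma(b')\rangle|\ge\tfrac13-\delta.$$
By Lemma 4.3, the line $y+\mathbb Re$ meets the normal hyperplane at $\gamma(b')$ in a point $x_*$ with
$$\|x_*-\gamma(b')\|\le\frac{1/3-2\delta}{1/3-\delta}\le1-3\delta.$$
Since $\|x_*-y\|\le4/3$, there is an $x\in\mathcal P(Y)$ with $\|x-x_*\|\le\delta^2$ and $\langle x-\gamma(b'),\dot\gamma(b')\rangle\ge0$. By Lemma 3.1, its projection lies within distance $\delta$ of $\gamma(b')$. So $A(x)$ covers $[b,b']$.

If $b'=\ell$, then $x-\gamma(\ell)$ lies in the normal cone and has norm less than 1. The projection of $x$ is then $\gamma(\ell)$. $\square$

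**Algorithm 5.2 (Local Search).**
Input: a starting chain $P_0,P_1,P_2$.

1. Subdivide $[P_0P_1]$ and $[P_1P_2]$ evenly into pieces of length at most $\delta^2$, and query all nodes. Let $Y_0$ consist of the chain and the answers.
2. Call $\mathrm{Search}(Y_0,\lceil4/\delta\rceil)$. For $j\ge1$, the routine $\mathrm{Search}(Y,j)$ queries every $x\in\mathcal P(Y)$ and calls $\mathrm{Search}(Y\cup\{A(x)\},j-1)$. For $j=0$, it does nothing.

Output: the chain and all answers.

**Lemma 5.3 (Local Covering).** *Algorithm 5.2 uses $\delta^{-O(1/\delta)}$ queries. Its output covers every $t\in[0,\ell]$ with $|t-\tau(P_0)|\le4$. If such a $t$ is $0$ or $\ell$, the output contains a point within distance $\varepsilon$ of $\gamma(t)$.*

*Proof.* Every set $Y$ in the recursion has $O(\delta^{-2})$ elements. Hence $\#\mathcal P(Y)=O(\delta^{-8})$, which gives the count.

The two edges lie within distance $\frac23+\varepsilon=1-5\delta$ of $\gamma$. Along them, $\tau$ is continuous and takes every value between $\tau(P_0)$ and $\tau(P_2)$. By Lemma 3.1, the set $Y_0$ covers these values.

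The roles of $P_0$ and $P_2$ are symmetric. By Lemma 5.1, one branch of the recursion therefore extends the covered interval to the right by 4 or up to $\ell$. Reversing the orientation gives a branch that does the same on the left. $\square$

Restarting the search keeps the total cost linear in the length. All answers lie within distance $\varepsilon$ of $\gamma$, so starting chains among them can be recognized from their mutual distances.

**Algorithm 5.4 (Arc Approximation).**
Input: a starting chain $P_0,P_1,P_2$ and $E\in(\varepsilon,\varepsilon+1]$.

1. Let $Y$ be the output of the local search for this chain, and set $Z=\{P_0\}$.
2. While $Y$ contains a starting chain $Q_0,Q_1,Q_2$ with $\operatorname{dist}(Q_0,Z)>1$, add $Q_0$ to $Z$, and add the output of the local search for this chain to $Y$.
3. Join the points of $Y$ at distance at most 1. In this graph, choose a walk $y_1,\dots,y_m$ through all vertices with $m\le2\,\#Y$.
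4. Subdivide each $[y_iy_{i+1}]$ evenly into pieces of length at most $\kappa=\sqrt{E-\varepsilon}/7$, and query the nodes $y_i=x_0,\dots,x_n=y_{i+1}$. Form the polygonal chain $y_i,A(x_0),\dots,A(x_n),y_{i+1}$.

Output: the concatenation $\tilde\gamma$ of these chains, which may intersect itself.

**Theorem 5.5 (Recovery of Arcs).** *Let $\gamma$ be a $\rho$-separated arc of length $\ell$, let $0\le\varepsilon<\rho/3$, and let $\varepsilon<E\le\varepsilon+\rho$. For every starting chain and every $\varepsilon$-oracle, Algorithm 5.4 returns a polygonal chain within Hausdorff distance $E$ of $\gamma$. It uses at most*
$$\delta^{-C/\delta}\,\frac{\ell+\rho}{\sqrt{\rho(E-\varepsilon)}},\qquad\delta=\frac15\Big(\frac13-\frac\varepsilon\rho\Big),$$
*queries, all within distance $2\rho$ of $\gamma$. Here $C$ is an absolute constant.*

*Proof. Termination.* Distinct $z,z'\in Z$ satisfy $|\tau(z)-\tau(z')|>1-2\varepsilon>1/3$. Hence $\#Z\le3\ell+1$. With Lemma 5.3, this bounds $\#Y$ and the number of queries. Every query lies within distance $3/2+\varepsilon$ of $\gamma$.

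*Covering.* We claim that, after step 2, every parameter lies within distance 4 of $\tau(Z)$. Otherwise there are $t$ and $z\in Z$ with $\operatorname{dist}(t,\tau(Z))=|t-\tau(z)|=4$. The interval between $t$ and $\tau(z)$ is covered by Lemma 5.3. Cut it into six equal parts, and choose covering points for the nodes, beginning with some $Q_0$ and ending with $z$. Consecutive points have distance at most $4/3$.

By Lemma 3.2, we have $\|\gamma(t)-\gamma(\tau(z'))\|\ge2$ for all $z'\in Z$, so $\operatorname{dist}(Q_0,Z)>4/3$. Let $Q_2$ be the first chosen point with $\|Q_2-Q_0\|>4/3$, and let $Q_1$ be its predecessor. Since $2\sqrt{\varepsilon(1+\varepsilon)}<4/3$, these three points form a starting chain. Step 2 would thus not have stopped.

So $Y$ covers $[0,\ell]$ and contains a point within distance $\varepsilon$ of each end point. Moving along $[0,\ell]$ in steps of at most $1/3$ shows that the graph in step 3 is connected. A traversal of a spanning tree gives the walk.

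*Error.* The edges of the walk lie within distance $5/6$ of $\gamma$. Let $x,x'$ be consecutive nodes, and put $s=\tau(x)$ and $s'=\tau(x')$. Lemma 3.1 gives $\|\gamma(s)-\gamma(s')\|\le12\kappa<2$, and Lemma 3.2 then gives $|s-s'|\le6\pi\kappa$. Linear interpolation between $\gamma(s)$ and $\gamma(s')$ has error at most
$$\tfrac18|s-s'|^2\le49\kappa^2=E-\varepsilon.$$
The segment $[A(x)A(x')]$ is therefore within Hausdorff distance $E$ of the corresponding subarc. Each segment $[y_iA(y_i)]$ lies in the $\varepsilon$-ball around $\gamma(\tau(y_i))$.

Thus $\tilde\gamma$ lies within distance $E$ of $\gamma$. Moreover, $\gamma(t)$ lies within distance $E$ of $\tilde\gamma$ if $\min\tau(Y)\le t\le\max\tau(Y)$. For larger $t$, choose $y\in Y$ within distance $\varepsilon$ of $\gamma(\ell)$. The closed $\varepsilon$-ball around the vertex $y$ contains $\gamma(\tau(y))$ and $\gamma(\ell)$, and hence $\gamma(t)$ by Lemma 3.2. Smaller $t$ are treated in the same way. $\square$

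## 6 Reconstruction of Manifolds Below the Threshold

Let $M$ be a 1-separated closed manifold of dimension $k$. We assume that $0\in M$ and that $T_0M$ is known. The new difficulty is that a geodesic through a boundary point of the explored region may leave this region in both directions. Lemma 4.1 alone then does not control the tangent space.

By (1) and polarization, the second fundamental form satisfies $\|\mathrm{II}(S,T)\|\le1$ for unit tangents. Hence a parallel unit field along a unit-speed geodesic turns with speed at most 1. By the Gauss equation, all sectional curvatures are at least $-2$.

We use Toponogov's theorem [5, Thm 2.2] in the following form. Consider a hinge formed by a shortest geodesic and an arbitrary geodesic. Its ends are at most as far apart as those of the hinge with the same lengths and angle in the plane of curvature $-2$.

Let a shortest geodesic of length $s$ run from $0$ to $p$ and arrive with velocity $\nu$. For a unit vector $S\in T_pM$ and $t\ge0$, the hyperbolic law of cosines then gives
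$$\tanh(t/\sqrt2)\le\tanh(\sqrt2s)\,\langle S,\nu\rangle\quad\Longrightarrow\quad d_M\big(0,\exp_p(-tS)\big)\le s,\tag{3}$$
where $d_M$ is the geodesic distance. For $k=1$, this implication is immediate.

**Lemma 6.1 (First Exit Point).** *Let $V\supset T_0M$ be a linear subspace, and let $0<\mu<1/3$. Among the points of $M$ with distance at least $\mu$ from $V$, let $p$ minimize $d_M(0,p)$. Then there is an $x\in V$ with $x-p\in N(p)$ and $\|x-p\|\le3\mu$.*

*Proof.* Put $z(q)=q-\Pi_Vq$ and $s=d_M(0,p)$. Then $\|z\|\le\mu$ on the closed geodesic ball of radius $s$ around $0$, and $z(p)=\mu n$ with a unit vector $n$. By Lemma 4.3 with constant $1/3$, it suffices to exclude a unit tangent $T$ at $p$ with
$$a:=\langle n,T\rangle>\sqrt8\,c,\qquad\text{where }c:=\|\Pi_VT\|.$$
Suppose that $T$ exists. From $a^2+c^2\le1$, we get $c<1/3$. Parallel transport to $0$ carries $T$ into $V$ and turns it by at most $s$. Thus $s>\theta$, and $\tanh(\sqrt2s)>0.94$.

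Since $p$ maximizes $\|z\|$ on the geodesic ball, (3) shows that $\langle n,S\rangle\ge0$ for all tangents with $\langle S,\nu\rangle>0$. The tangential part of $n$ is therefore a multiple of $\nu$ with a factor in $[0,1]$. Hence $\langle T,\nu\rangle\ge a$. By (3), the geodesic $\omega(t)=\exp_p(-tT)$ satisfies
$$\|z(\omega(t))\|\le\mu\qquad\text{whenever }0\le\tanh(t/\sqrt2)\le0.94\,a.\tag{4}$$
In particular, this holds for $0\le t\le\sigma:=1.32\,a$. We derive a contradiction in three cases.

*Case $a\ge0.75$.* Since $\tanh(\theta/\sqrt2)<0.702<0.94\,a$, the bound (4) holds at $t=\theta$. Lemma 4.1 gives $c>1/3$.

*Case $0.45\le a\le0.75$.* Here $c\le0.36\,a$ and $b:=\sqrt{1-c^2}\ge0.96$. The unit vector $m=-z(T)/b$ is orthogonal to $V$. It satisfies $\langle m,p\rangle=-\mu a/b$ and $\langle m,\dot\omega(t)\rangle\ge b\cos t-c\sin t$ on $[0,\sigma]$. Consequently,
$$\begin{aligned}\|z(\omega(\sigma))\|-\mu&\ge b\sin\sigma-\tfrac12c\sigma^2-\mu\big(1+\tfrac ab\big)\\&\ge0.96\sin(1.32\,a)-0.32\,a^3-\tfrac13\big(1+\tfrac a{0.96}\big).\end{aligned}$$
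The last expression is concave in $a$. It exceeds $0.01$ at $a=0.45$ and $0.07$ at $a=0.75$. This contradicts (4).

*Case $0<a\le0.45$.* Here $c\le0.16$ and $\sigma\le0.6$. The function $w=\frac12(\|z(\omega)\|^2-\mu^2)$ has $w(0)=0$ and $\dot w(0)\ge-a/3$. On $[0,\sigma]$, the bound (4) gives
$$\ddot w(t)=\|z(\dot\omega(t))\|^2+\langle z(\omega(t)),\ddot\omega(t)\rangle\ge\tfrac23-(c+t)^2.$$
Integrating twice, we obtain
$$w(\sigma)\ge-\frac{a\sigma}3+\sigma^2\Big(\frac13-\frac{c^2}2-\frac{c\sigma}3-\frac{\sigma^2}{12}\Big)\ge a\sigma\Big(1.32\cdot0.258-\frac13\Big)>0.$$
This again contradicts (4). $\square$

Let $L$ bound the geodesic diameter of $M$, and let $v(r)$ be the volume of an $r$-ball in the $k$-dimensional space of curvature $-2$, with $v(r)=2r$ for $k=1$. By the Bishop–Gromov inequality [13], every geodesic ball of radius $r\le L$ carries at least the fraction $v(r)/v(L)$ of the volume of $M$. So, for $\delta\le2L$, a subset with mutual distances at least $\delta$ has at most $J=\lceil v(L)/v(\delta/2)\rceil$ points.

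**Algorithm 6.2 (Manifold Approximation).**
Input: $V_0=T_0M$, $L$, and $E>\varepsilon$.

1. Set $\delta=\min\{E-\varepsilon,(1-3\varepsilon)/9,L\}$, $\mu=\varepsilon+2\delta$, and $\eta=\delta(1-3\mu)/2$.
2. For $j=0,\dots,J$, query a minimal $\eta$-net of $V_j\cap B_{L+1}$. Let $V_{j+1}$ be the span of $V_j$ and the answers.

Output: all answers.

**Theorem 6.3 (Recovery of Manifolds).** *Let $M$ be a $\rho$-separated closed $k$-manifold of geodesic diameter at most $L$, with one point and its tangent space given. If $\varepsilon<\rho/3$ and $E>\varepsilon$, then Algorithm 6.2 recovers $M$ with error $E$. The number of queries is bounded in terms of $k$, $L/\rho$, $\varepsilon/\rho$, and $E/\rho$ only.*

*Proof.* The net in round $j$ has at most $(1+2(L+1)/\eta)^{\dim V_j}$ points. By induction, the number of queries is bounded independently of $d$. All answers lie within distance $\varepsilon$ of $M$.

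Call $p\in M$ *visible* in round $j$ if some $x\in V_j$ satisfies $x-p\in N(p)$ and $\|x-p\|\le3\mu$. By Lemma 3.1, this round then produces an answer within distance $\varepsilon+\delta$ of $p$.

Suppose that $M$ contains a point at distance at least $\mu$ from $V_j$. By Lemma 6.1, one such point $p_j$ is visible, so $\operatorname{dist}(p_j,V_{j+1})\le\mu-\delta$. The points $p_j$ of different rounds thus have mutual distances at least $\delta$. There are at most $J$ of them.

In some round, all of $M$ therefore has distance less than $\mu$ from $V_j$. Lemma 4.1, applied to geodesics, gives $\|\Pi_{V_j}T\|>1/3$ for all unit tangents. By Lemma 4.3, every point is visible in this round. $\square$

## 7 Lower Bounds

Querying a fine net of a ball containing $K$ reaches any error $E>\varepsilon$, at a cost exponential in $d$. We show that an exponential cost is unavoidable above the threshold. Hiding a random direction is a standard device, see for instance [4, 6]. The work lies in finding a curve whose projections do not reveal this direction.

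**Lemma 7.1 (Fooling Pairs).** *Let $K^+,K^-$ be a random pair from the class, both consistent with fixed starting data and at Hausdorff distance greater than $2E$. Let $A_0$ be a fixed map. Suppose that, for each $x\in B_R$, the point $A_0(x)$ is a valid answer for both sets with probability at least $1-p_*$. If a randomized method recovers the class with error $E$ from at most $N$ queries in $B_R$, then $Np_*\ge1/3$.*

*Proof.* Let both oracles answer $A_0(x)$ whenever this is valid. Fix the random choices of the method, and consider its run on $A_0$. With probability at least $1-Np_*$, the runs on $K^+$ and $K^-$ coincide with this run, so one of them fails. Averaging gives $1-Np_*\le2/3$. $\square$

Our hidden unit vector $u$ has $m$ independent entries $\pm m^{-1/2}$ and is zero elsewhere. Hoeffding's inequality gives
$$\Pr\big(|\langle x,u\rangle|>\eta\big)\le2\exp\big(-m\eta^2/(2R^2)\big)\qquad(x\in B_R).\tag{5}$$

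The projection jumps at ambiguity points. If the location of a large jump depended on $\langle x,u\rangle$, a bisection could reveal this number. We avoid this with a mirror-symmetric planar *arch*.

Let $\theta<\varphi\le\pi/2$ and $\lambda\ge0$, where $\lambda=0$ unless $\varphi=\pi/2$. Put
$$\zeta=\tfrac23-2\cos\varphi+\lambda,\qquad D=\sqrt{4\sin^2\varphi+\tfrac49},\qquad\mu_\varphi=\tfrac23\big(1-\tfrac1D\big).$$
Then $\zeta>0$, $D>2$, and $\mu_\varphi>1/3$. The right half of the arch starts horizontally at the top $(0,1+\zeta)$. It consists of the following pieces, joined with continuous tangent:

1. a clockwise unit circular arc of angle $\varphi$ around $C_0=(0,\zeta)$;
2. a vertical leg of length $\lambda$;
3. a counterclockwise unit circular arc of angle $\varphi$ around $C_1=(2\sin\varphi,\frac23)$, ending at height $-\frac13$;
4. a horizontal floor of length 4;
5. a ramp of two unit circular arcs of angle $\arccos\frac56<\frac\pi4$, rising to height 0;
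6. a segment of length 4 on the horizontal axis.

The left half is its mirror image.

**Lemma 7.2 (Hidden Arch).** *Let $R>0$, $0<\eta<\min\{\zeta,\frac16\}$, and $\mu_\varphi+3\eta<\varepsilon$. Arbitrarily close to the arch, there is a symmetric, 1-separated $C^\infty$-arc $\Gamma$ of length at most $25+2\lambda$ with the following properties.*

1. *Both ends are segments of length at least 3 on the horizontal axis.*
2. *There is a function $F$ such that $(F(a),0)$ lies within distance $\varepsilon$ of a point of $\operatorname{proj}_\Gamma(a,b)$ whenever $|a|\le R$ and $|b|\le\eta$.*
3. *The reflection of the top in the horizontal axis has distance greater than $\max\{\frac32,1+\lambda\}$ from $\Gamma$.*

*Proof. Separation.* Parameterize the arch by arclength as $(X(s),H(s))$, with the top at $s=0$ and tangent $(\cos\alpha,-\sin\alpha)$. The function $\alpha$ is odd and 1-Lipschitz, and $|\alpha|\le\pi/2$. Let $s_0$ lie $1/4$ before the end of the floor. Then $\alpha\ge0$ on $[0,s_0]$, and $|\alpha|\le\pi/4$ beyond $s_0-\pi$.

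We check the chord condition of Lemma 3.2 using only these properties. Let $t-s\ge\pi$ and, by symmetry, $t\ge|s|$. If $t\ge s_0$, then $X(t)-X(s)\ge\pi/\sqrt2>2$.

If $t<s_0$, replace $t$ by $t'=\max\{|s|,s+\pi\}$. This increases neither coordinate difference. If $t'=s+\pi$, the chord is at least 2 by Lemma 3.2. Otherwise $t'=-s\ge\pi/2$, and the chord is $2X(t')\ge2X(\pi/2)\ge2$.

*Projections.* We determine the nearest point $p(a,b)$ of $x=(a,b)$ on the right half, for $a\ge0$ and $|b|\le\eta$.

First let $a\le2\sin\varphi$. On piece 1, the derivative of half the squared distance to $x$ is
$$-a\cos s-(\zeta-b)\sin s<0\qquad(0<s\le\varphi).$$
The distance also decreases along the leg, and it increases along the floor. Pieces 5 and 6 have distance at least 4, so they are farther away than the start of the floor. The unique nearest point is therefore the radial projection onto piece 3,
$$p(a,b)=C_1+\frac{x-C_1}{\|x-C_1\|}.$$
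For $b=0$, we have $\frac23\le\|x-C_1\|\le D$, so the height of $p(a,0)$ lies in $[-\frac13,\mu_\varphi]$. Since $\|x-C_1\|\ge\frac12$ for $|b|\le\eta$, we also have $\|p(a,b)-p(a,0)\|\le2|b|$.

If $a$ lies beyond the end of the curve, the end point is the unique nearest point. For all remaining $a$, the point $(a,0)$ lies within distance $1/3$ of the curve. By Lemma 3.1, the point $p(a,b)$ is then unique, and $\|p(a,b)-p(a,0)\|\le3|b|$.

Let $F(a)$ be the first coordinate of $p(a,0)$. In all cases,
$$\|p(a,b)-(F(a),0)\|\le\mu_\varphi+3\eta<\varepsilon.\tag{6}$$
By symmetry, $p(a,b)$ is also a nearest point on the whole arch. For $a<0$, set $F(a)=-F(-a)$.

*Reflected top.* For $x=(0,-1-\zeta)$, the same monotonicity shows that the distance to the arch is at least
$$\min\{4,\|x-C_1\|-1\}\ge\tfrac13\sqrt{57}-1>\tfrac32.$$
If $\lambda>0$, then $\zeta=\frac23+\lambda$, and $H\ge-\frac13$ also gives the lower bound $\frac43+\lambda$.

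*Smoothing.* Extend $\alpha$ by zero, and convolve it with a narrow, even, non-negative mollifier. Shift the resulting symmetric curve vertically so that its ends lie on the axis. The properties of $\alpha$ used for the separation are preserved.

As the mollifier shrinks, the curves converge uniformly to the arch. Since $p(a,b)$ is unique on the compact set $[0,R]\times[-\eta,\eta]$, the nearest points on the smoothed right halves converge to it uniformly. So (6) and the strict bounds for the reflected top persist. $\square$

**Theorem 7.3 (Curse of Dimensionality).** *Let $d\ge2$ and $0<\beta\le\frac12$, and assume one of the following:*

- *(a) $\varepsilon\ge(\frac13+\beta)\rho$, $E\le\frac34\rho$, and $L\ge25\rho$;*
- *(b) $\varepsilon\ge(\frac23-\frac1{\sqrt{10}}+\beta)\rho$ and $L\ge25\rho+4E$.*

*Every randomized method with queries in $B_R$ that recovers all $\rho$-separated $C^\infty$-arcs in $B_L$ of length at most $L$ with error $E$ needs at least*
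$$\frac16\exp\Big(\frac{(d-1)\beta^2\rho^2}{32R^2}\Big)$$
*queries. This holds even if it is given a straight piece of the arc of length $3\rho$ exactly.*

Here $\frac23-\frac1{\sqrt{10}}=0.3504\ldots$ The given piece contains an exact starting chain whenever the inequalities of Definition 2.3 can be met at all. The choice $R=L+2\rho$ admits all queries within distance $2\rho$ of the arc.

*Proof.* Put $\eta=\beta/4$. In case (a), choose $\lambda=0$ and $\varphi$ with $\zeta=\beta$. Then $D^2=4+\frac43\beta-\beta^2\le(2+\beta/3)^2$, and
$$\mu_\varphi=\frac13+\frac{D-2}{3D}\le\frac13+\frac\beta{18}.$$
In case (b), choose $\varphi=\pi/2$ and $\lambda=2E$, so that $\mu_\varphi=\frac23-\frac1{\sqrt{10}}$. In both cases, Lemma 7.2 applies.

Let $u$ be random on the last $d-1$ coordinates, and set
$$\Gamma_{\pm u}=\{Xe_1\pm Hu:(X,H)\in\Gamma\}.$$
These arcs lie in $B_L$, share a fixed straight piece, and have Hausdorff distance greater than $2E$. The nearest points of $x$ are determined by the planar point $(x_1,\pm\langle x,u\rangle)$. So $A_0(x)=F(x_1)e_1$ is a valid answer for both arcs if $|\langle x,u\rangle|\le\eta$. Apply (5) and Lemma 7.1. $\square$

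**Theorem 7.4 (Curse for Manifolds).** *Let $k\ge1$, $d\ge k+3$, $0<\beta\le\frac12$, and $\varepsilon\ge(\frac13+\beta)\rho$. Consider the $\rho$-separated closed $k$-manifolds of geodesic diameter at most $40\rho$, with one point and its tangent space given. Every randomized method with queries in $B_R$ that recovers them with error $\frac34\rho$ needs at least*
$$\frac16\exp\Big(\frac{(d-k-2)\beta^2\rho^2}{32R^2}\Big)$$
*queries.*

*Proof.* Take the arch of case (a), with horizontal extent $[-W,W]$, and let $u$ be random on the last $d-k-2$ coordinates. Prolong the four ends of $\Gamma_u+2e_2$ and $\Gamma_u-2e_2$ by segments of length 3. Join them in the $(x_1,x_2)$-plane by two smooth convex caps of curvature at most 1 and length at most 7, lying in $\{|x_1|\ge W+3,\ |x_2|\le2\}$. Slightly smoothed semicircles will do. This gives a closed curve $G_u$ of length at most 76.

Two points of $G_u$ at distance less than 2 lie on the same prolonged arch or on the same U-shaped part in $\{|x_1|\ge W\}$. The former is 1-separated by the proof of Lemma 7.2. The latter is part of a closed convex curve of curvature at most 1. Such a curve encloses every unit disc touching it from inside, by Blaschke's rolling theorem, so it is 1-separated too. By Lemma 3.2, the curve $G_u$ is 1-separated. Its Hausdorff distance from $G_{-u}$ exceeds $3/2$.

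Let $|\langle x,u\rangle|\le\eta=\beta/4$. To compare distances, we may replace $x$ by its projection onto the span of $e_1,e_2,u$.

If $|x_1|\le W$, the planar distance from $(x_1,\pm\langle x,u\rangle)$ to $\Gamma$ is less than 2. The squared distance from $x$ to the nearer arch is thus less than $4+(|x_2|-2)^2$. The squared distance to the caps is at least $9+(|x_2|-2)_+^2$, which is larger. The added segments are no closer than the ends of the arches. Hence $F(x_1)e_1\pm2e_2$, with the sign of $x_2$, is a valid answer for $G_u$ and $G_{-u}$.

If $|x_1|>W$, every point of an arch with first coordinate in $(3-W,W-3)$ is farther from $x$ than an end of that arch. The rest of the curve does not depend on $u$, so an exact answer independent of $u$ is available.

For $k=1$, apply (5) and Lemma 7.1. For $k\ge2$, take the product of $G_{\pm u}$ with the unit sphere in the $k$ unused coordinates. Inequality (1) passes to products, and the oracle may project exactly in the second factor. The geodesic diameter is at most $\sqrt{38^2+\pi^2}<40$. A point over a cap provides the fixed starting data. $\square$

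Below the threshold, both the error and the order of the cost in Theorem 5.5 are optimal.

**Theorem 7.5 (Optimal Error and Cost).** *Let $\varepsilon<\rho/3$, $L\ge48\rho$, and $d\ge2$. Consider the $\rho$-separated arcs in $B_L$ of length at most $L$, given with a starting chain.*

1. *No method recovers them with an error $E<\varepsilon$.*
2. *If $\varepsilon<E\le\varepsilon+\rho$ and $d\ge1+R^2/\rho^2$, every randomized method with queries in $B_R$ needs at least $L/\big(132\sqrt{\rho(E-\varepsilon)}\big)$ queries to reach the error $E$.*

*Proof.* Put $\Lambda=L/2$, and take the starting chain $P_0=0$, $P_1=P_2=\frac43e_1$. Let $\bar a$ be the point of $[0,\Lambda]$ nearest to $x_1$, and set $A_0(x)=\bar ae_1$. This map is an $\varepsilon$-oracle for both segments $[0,\Lambda]e_1\pm\varepsilon e_2$, which proves the first claim.

For the second, put $\Delta=E-\varepsilon$ and $w=\sqrt{12\Delta}$. Let $u$ be random on the last $d-1$ coordinates, and let $t_*$ be independent and uniform on $[\Lambda/4,3\Lambda/4]$. Consider the arcs
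$$t\mapsto te_1\pm(\varepsilon+y(t))u\quad(0\le t\le\Lambda),\qquad y(t)=2\Delta\Big(1-\frac{(t-t_*)^2}{w^2}\Big)_+^3.$$
We have $|\dot y|\le1$ and $|\ddot y|\le1$. So the arcs have length at most $L$ and curvature at most 1, and each chord is at least $1/\sqrt2$ times the corresponding arclength. They are 1-separated by Lemma 3.2. Their Hausdorff distance exceeds $2E$, and the starting chain is valid for both.

Put $b=\langle x,u\rangle$. The squared distance from $x$ to the curve point with parameter $t$ exceeds that to $\bar ae_1\pm\varepsilon u$ by at least $(\bar a-t)^2-2y(t)|b|$. Therefore $A_0(x)$ is valid for both arcs if
$$|\bar a-t_*|\ge w+2\sqrt{\Delta|b|}.$$
Since $\mathbb E\,b^2\le R^2/(d-1)\le1$, this fails with probability at most $4(w+2\sqrt\Delta)/\Lambda\le22\sqrt\Delta/\Lambda$. Apply Lemma 7.1. $\square$

**Remark 7.6 (Starting Data).** With only one starting point, every $\varepsilon>0$ causes the curse of dimensionality. For the segments $\pm[0,L]u$, the answer $0$ is valid whenever $|\langle x,u\rangle|\le\varepsilon$. An error below $L/2$ thus requires $\frac16\exp(d\varepsilon^2/(2R^2))$ queries in $B_R$.

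**Remark 7.7 (Query Radius).** The bound on the queries cannot be dropped. Let $0\in\gamma$ and $\ell\le L$. Put $\Delta=(E-\varepsilon)/2>0$ and $\sigma=\Delta^2/(4L)$, and let $\xi$ be a standard Gaussian vector. For $p\in\gamma$, every nearest point $q$ of $p+\sigma\xi$ satisfies
$$\|q-p\|^2\le2\sigma\int_0^\ell|\langle\xi,\dot\gamma(t)\rangle|\,dt.$$
By Markov's inequality, $\|q-p\|\le\Delta$ with probability at least $1/2$. By Cauchy–Schwarz applied to the Gaussian density ratio, the query $\sigma\xi$ has the same property with probability at least $\frac14e^{-L^2/\sigma^2}$. Applying this to a $\Delta$-net of $\gamma$ shows that a dimension-independent number of such queries gives the error $E$, for any $\varepsilon$. Their norms grow like $\sqrt d$, which is the scale at which Theorem 7.3 becomes void.

## 8 Conclusion

For queries in a bounded region and the starting data described above, the tracing of a well-separated arc or closed manifold changes abruptly at $\varepsilon=\rho/3$. Below this value, every error greater than $\varepsilon$ is attainable at a cost independent of the ambient dimension. Above it, even the error $3\rho/4$ has exponential cost.

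We have not settled the critical case $\varepsilon=\rho/3$, nor the cost of errors larger than $3\rho/4$ for $1/3<\varepsilon/\rho\le0.3504\ldots$ It also remains open whether the constant in Theorem 5.5 can be made polynomial in $1/\delta$, and what the optimal number of queries is for manifolds.

## References

[1] E. Aamari, A. Knop. Adversarial manifold estimation. arXiv:2011.04259.

[2] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

[3] R. Beinert. Approximation of curve-based sleeve functions in high dimensions. arXiv:2109.06726, version of September 2021.

[4] H. Black, G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352.

[5] J. Cheeger, D. G. Ebin. *Comparison Theorems in Riemannian Geometry.* North-Holland, 1975.

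[6] B. Doerr, S. Mayer. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[8] S. Har-Peled, N. Kumar, D. M. Mount, B. Raichel. Space exploration via proximity search. arXiv:1412.1398.

[9] S. Keiper. Approximation of generalized ridge functions in high dimensions. arXiv:1701.07018.

[10] R. A. Litherland, J. Simon, O. Durumeric, E. Rawdon. Thickness of knots. *Topology Appl.* 91 (1999), 233–244.

[11] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008), 419–441.

[12] E. Novak, H. Woźniakowski. Approximation of infinitely differentiable multivariate functions is intractable. *J. Complexity* 25 (2009), 398–404.

[13] P. Petersen. *Riemannian Geometry.* 3rd ed., Springer, 2016.
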